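# Regret Minimization without Randomization in Multi-Bidder Multi-Item Auctions

Claude

*Autonomous unpublished manuscript*

We ask how much a regret-minimizing seller loses by giving up randomization when she auctions $J$ items to additive bidders and knows only upper bounds on their values. If $W$ is the largest possible welfare, the minimax regret is known to be $W/e$, whereas separate second price auctions with fixed reserves incur $W/2$. We show that in markets with specialized bidders almost all of this difference can be recovered deterministically. Call a bidder a contender for an item if his upper bound exceeds one third of the item's largest upper bound. Suppose that these largest bounds lie in a fixed interval $[1,\kappa]$ and that each item shares a contender with a bounded number of other items. Then deterministic second price auctions, whose reserves depend on the bids for other items, are incentive compatible and have worst-case regret at most $W/e+\exp(-\Omega(J^{1/5}))$. The loss summed over all items thus tends to zero, while known derandomization techniques lose $O(\sqrt{J\log J})$. The loss is always positive, and in these markets it is at least $\exp(-O(J\log J))$. Finally, for arbitrary upper bounds, we prove that selling separately is optimal among deterministic mechanisms if and only if one bidder has the largest upper bound for every item. Our near-optimal mechanisms are obtained by the probabilistic method, and we do not claim that they are efficiently computable.

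*Key words:* multi-item auctions, minimax regret, deterministic mechanisms, derandomization, separation

## 1. Introduction

Suppose that $J$ items are offered to $I$ bidders with additive values, and that the seller knows nothing about a bidder's value for an item except an upper bound. Her regret is the amount by which her revenue falls short of the maximal welfare. She looks for a dominant strategy mechanism with the least worst-case regret.

For one bidder and one item with value in $[0,1]$, Bergemann and Schlag (2008) show that the best random price has regret $1/e$ and the best fixed price has regret $1/2$. Koçyiğit et al. (2022) extend both results to one bidder and many items, and in both cases separate sales are optimal. For arbitrary $I$ and $J$, Koçyiğit et al. (2024) and Zhang (2022) prove that separate second price auctions with random reserves attain the minimax regret $W/e$, where $W$ is the largest possible welfare. Koçyiğit et al. (2024) also show that fixed reserves attain $W/2$, and that no deterministic mechanism does better for symmetric bidders. Their bounds on the deterministic minimax regret do not match for general bidders, and they conjecture that the optimality of separation extends well beyond the cases they settle.

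In every case solved so far, determinism therefore costs $(1/2-1/e)W$. These cases share a special feature: a single bidder can account for all of $W$. In a market where different bidders want different items, the seller can instead set the reserve for one item using the bids for the others. We ask to what extent these bids can replace her coin, given that they are chosen by an adversary who knows the mechanism. Our answers are as follows.

(i) Call a bidder a contender for an item if his upper bound exceeds a third of the item's largest upper bound. If these largest bounds lie in a fixed interval $[1,\kappa]$ and each item shares a contender with boundedly many others, then the deterministic and randomized minimax regrets differ by at most $\exp(-\Omega(J^{1/5}))$. This bounds the total difference, although both regrets grow linearly in $J$. The difference still vanishes if each item shares contenders with $O(J/\log^6J)$ others.

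(ii) The difference is positive in every instance. In the markets of (i) it is at least $\exp(-O(J\log J))$, so the logarithm of its reciprocal grows polynomially in $J$.

(iii) For arbitrary upper bounds, a separable mechanism is optimal among deterministic mechanisms exactly when some bidder has the largest upper bound for every item. Separation can already fail with two bidders and two items.

The closest earlier work concerns digital goods. Aggarwal et al. (2011) use hat guessing games to replace coin flips by other bidders' bids, at the cost of a factor of four in revenue and an additive term. For $n$ bids in $\{1,\dots,h\}$, Ben-Zwi et al. (2015) use the Lovász local lemma to derandomize any truthful auction with an additive loss of $O(h\sqrt{n\log(hn)})$. With one contender per item, one item per contender and unit upper bounds, their theorem yields the regret $J/e+O(\sqrt{J\log J})$. This is the best earlier bound we know of. Ben-Zwi and Newman (2011) ask for further settings in which derandomization is exact. Our result is specific to the regret guarantee, but it replaces a growing loss by one that vanishes faster than any power of $J$.

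We borrow the rounding argument of Ben-Zwi et al. (2015), the parity trick of hat guessing, and the seed-shortening argument of Newman (1991). The new idea is to arrange the items in a cycle of four groups, each of which cancels the error of its predecessor. This is akin in spirit to the mutual purification of Chen et al. (2019). Their method preserves interim expectations under independent atomless priors, whereas we need dominant strategies and a guarantee for every value profile.

**Notation.** Superscripts refer to bidders and subscripts to items. We write $\delta_w$ for the Dirac distribution at $w$, $\mathbb 1_{\mathcal E}$ for the indicator of $\mathcal E$, and $x_{-j}$ for a vector without its $j$th entry.

## 2. Problem Formulation

Bidder $i\in\mathcal I=\{1,\dots,I\}$ has a value $v^i_j\in[0,\overline v^i_j]$ for item $j\in\mathcal J=\{1,\dots,J\}$, where $\overline v^i_j>0$. Let $\mathcal V$ be the resulting box of value profiles. We call $a_j=\max_i\overline v^i_j$ the *ceiling* of item $j$, denote the extreme ceilings by $a_{\min}$ and $a_{\max}$, and set $W=\sum_ja_j$.

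A mechanism consists of Borel maps $q:\mathcal V\to[0,1]^{I\times J}$ and $m:\mathcal V\to\mathbb R^I$ with $\sum_iq^i_j\le1$ for every $j$. It is feasible if, for all $i$ and all $v,(w^i,v^{-i})\in\mathcal V$,

$$\sum_jq^i_j(v)v^i_j-m^i(v)\ \ge\ \sum_jq^i_j(w^i,v^{-i})v^i_j-m^i(w^i,v^{-i}),\tag{IC}$$

$$\sum_jq^i_j(v)v^i_j-m^i(v)\ \ge\ 0.\tag{IR}$$

It is deterministic if $q$ takes values in $\{0,1\}^{I\times J}$. Its worst-case regret is

$$\sup_{v\in\mathcal V}\ \sum_j\max_iv^i_j-\sum_im^i(v).$$

Let $z^\star$ and $z^\star_{\rm d}$ be the infima of this quantity over all feasible mechanisms and over the deterministic ones.

**Definition 1 (Separability).** A mechanism is separable if $q(v)=(\hat q_1(v_1),\dots,\hat q_J(v_J))$ and $m(v)=\sum_j\hat m_j(v_j)$, where $v_j$ collects the bids for item $j$.

**Theorem 1 (Koçyiğit et al. 2024).** *We have $z^\star=W/e$ and $\max_i\sum_j\overline v^i_j/2\le z^\star_{\rm d}\le W/2$. Separate second price auctions with reserves $a_j/2$ have worst-case regret $W/2$.*

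**Definition 2 (Overlap).** Bidder $i$ is a contender for item $j$ if $\overline v^i_j>a_j/3$. Two items overlap if they have a common contender. We denote by $\Delta$ the largest number of other items that any one item overlaps.

An item may have arbitrarily many contenders even if $\Delta=0$.

## 3. Parallel Pricing Problems

We first study $n$ markets, where market $j$ has one buyer with value $x_j\in[0,a_j]$. The regret of the price $p$ at the value $x$ is $r(x,p)=x-p\mathbb 1_{x\ge p}$, and $r(x,Q)$ denotes its mean under a price distribution $Q$.

A *price rule* for a set $\mathcal S$ of markets assigns to each $j\in\mathcal S$ a distribution $Q_j(x_{-j})$ on $(a_j/3,a_j]$, which may depend on the other values in $\mathcal S$. The rule is deterministic if all these distributions are Dirac. Its *excess regret* is

$$R(x,Q)=\sum_{j\in\mathcal S}\Big(r\big(x_j,Q_j(x_{-j})\big)-\frac{a_j}{e}\Big).$$

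Let $\nu^b$ be the distribution of Bergemann and Schlag (2008), with density $1/p$ on $[b/e,b]$. It earns $(\min\{x,b\}-b/e)^+$ at the value $x$, so

$$r(x,\nu^b)\le b/e+(x-b)^+.\tag{1}$$

In particular, the rule $Q_j=\nu^{a_j}$ has non-positive excess regret. A deterministic rule can do almost as well.

**Theorem 2.** *For every $\kappa\ge1$ there are $c,C>0$ such that any $n\ge 1$ markets with $a_{\max}\le\kappa a_{\min}$ admit a deterministic Borel price rule $p$ with*

$$R(x,p)\le Ca_{\max}\exp(-cn^{1/5})\quad\text{for all }x.$$

The proof uses four groups of markets $\mathcal A,\mathcal B,\mathcal A',\mathcal B'$, arranged in this cyclic order. Each group reads a short seed from the values of the next group, and it makes an error that averages to zero over all seeds. The next group knows this error as a function of the seed. None of its members knows the seed itself, but they can jointly cancel the error by parity arguments. For $\mathcal A$ and $\mathcal A'$ we arrange that the group's own error does not depend on the error it cancels, which prevents a circular definition.

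We begin with some reductions. We may assume that $\kappa\ge2$. We may also assume that $n$ is large in terms of $\kappa$, because the prices $a_j/2$ cover bounded $n$ once $C$ is enlarged. By the pigeonhole principle, we can rescale so that all ceilings are at most $\kappa$ and at least $n/(1+\log_{1.1}\kappa)$ of them lie in $[1,1.1]$. We call the latter markets *regular*. For a small $\gamma=\gamma(\kappa)>0$, set

$$T=\lfloor\gamma n^{1/5}\rfloor,\qquad\varepsilon=n^22^{-T/2},\qquad M=4\kappa\sqrt{nT},\qquad H=25(T+2),$$

$$K_1=2(\lceil100M\rceil+T),\qquad N=22K_1T+M,\qquad K_2=\lceil200N\rceil.$$

Both $K_1TH$ and $K_2T$ are $O(T^2M)=O(\kappa\gamma^{5/2}n)$. For small $\gamma$ we can therefore partition the markets so that $\mathcal A$ and $\mathcal A'$ each contain at least $10K_1TH$ regular markets, while $\mathcal B$ and $\mathcal B'$ each contain at least $10K_2T$.

We compute all prices from the values rounded down to multiples of $2^{-T}$. If $\check x$ is the rounding of $x$, then $r(x,p)\le r(\check x,p)+2^{-T}$. At a total cost of at most $\varepsilon$, we may thus assume that all values lie on this finite grid. This also settles measurability.

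A *seed* is an element of $\Omega=\{-1,1\}^T$, and a function on $\Omega$ is *centered* if its average is zero. Revealing a uniformly random seed bit by bit shows that every centered $G$ has the expansion

$$G(\omega)=\sum_{t=1}^T\omega_tD_t(\omega_1,\dots,\omega_{t-1}),\qquad|D_t|\le\max|G|,\tag{2}$$

where $D_t$ is the conditional mean of $\omega_tG(\omega)$ given the first $t-1$ bits.

The first lemma is a seeded version of the argument of Ben-Zwi et al. (2015).

**Lemma 1.** *Let $Q^\xi$, $\xi\in\Omega$, be price rules for the same set of markets. There are deterministic rules $p^\xi$ and a function $E(x,\xi)$, centered in $\xi$ and with $|E|\le M$, such that*

$$R(x,p^\xi)\le R(x,Q^\xi)+E(x,\xi)+\varepsilon\quad\text{for all }x,\xi.$$

*Moreover, $p^\xi$ agrees with $Q^\xi$ wherever the latter is Dirac.*

*Proof.* Draw $p^\xi_j(x_{-j})$ from $Q^\xi_j(x_{-j})$, independently over all $(\xi,j,x_{-j})$. Let $Z(x,\xi)=R(x,p^\xi)-R(x,Q^\xi)$, and let $\bar Z(x)$ be its average over $\xi$. Call $x$ bad if $|Z(x,\xi)|>M/2$ for some $\xi$, or if $|\bar Z(x)|>2^{-T/2}M/2$.

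All regrets lie in $[0,\kappa]$. By Hoeffding's inequality, each of these $2^T+1$ events has probability at most $2e^{-8T}$. The event that $x$ is bad shares random variables only with the events for the at most $d=\kappa n2^T$ profiles that differ from $x$ in one coordinate.

The local lemma (Alon and Spencer 2016, Chapter 5) states that finitely many events of probability at most $\pi$, each mutually independent of all but at most $d$ others, are all avoided with positive probability if $e\pi(d+1)\le1$. This holds here for large $n$, because $T/\log n\to\infty$. Fix a realization without bad profiles and set $E=Z-\bar Z$. □

Cancellation will require many buyers with high values. When these are missing, we compensate by lowering prices. A regular market is *high* if $x_j\ge0.95a_j$. A *team of order $K$* is an ordered list of $10K$ regular markets, and it is *weak* if fewer than $K$ of them are high. As in Ben-Zwi and Newman (2011), we let each price respond gradually to the number of other high bids.

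**Lemma 2.** *Suppose that a set of markets contains disjoint teams of order $K\ge T$. There is a price rule $Q$ under which every team member's price distribution has density at least $1/2$ on $[0.41,0.94]$, and*

$$R(x,Q)\le\varepsilon-\frac K{25}\,\#\{\text{weak teams}\}\quad\text{for all }x.$$

*Proof.* Use $\nu^{a_j}$ outside the teams. Let $\lambda(h)=\min\{1,2^{K-h}\}$. A team member with $h_{-j}$ high teammates receives the distribution

$$Q_j=\Big(1-\frac{\lambda(h_{-j})}2\Big)\nu^{a_j}+\frac{\lambda(h_{-j})}2\,\nu^{0.95a_j}.$$

Its prices exceed $a_j/3$ because $0.95/e>1/3$. The density bound holds because $1.1/e<0.41$.

By (1), the excess regret of $\nu^{0.95a_j}$ is at most $0.035$ in a high market and at most $-0.018$ in any other regular market. Since $\lambda(h-1)\le2\lambda(h)$, a team with $h$ high members has excess regret at most

$$\tfrac12\big[0.035\,h\,\lambda(h-1)-0.018\,(10K-h)\lambda(h)\big]\le\tfrac12\lambda(h)\,(0.088h-0.18K).$$

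This is at most $-K/25$ for $h<K$, at most $0$ for $h\le2K$, and at most $K2^{-K}$ for $2K<h\le10K$. The positive terms sum to at most $n2^{-T}\le\varepsilon$. □

We next show that group $\mathcal B$ can cancel any centered error of size at most $N$, if it is allowed to randomize.

**Lemma 3.** *There is a map $\hat\eta$ from the profiles of $\mathcal B$ to $\Omega$ with the following property. For every centered $F$ with $|F|\le N$, there is a price rule $Q^F$ for $\mathcal B$ such that*

$$R(x,Q^F)\le-F(\hat\eta(x))+\varepsilon\quad\text{for all }x.$$

*Proof.* Form $T$ teams of order $K_2$, and let $Q$ be the rule of Lemma 2. Let $\zeta$ be the signed measure with density $-1/2$ on $[0.41,0.45]$ and $1/4$ on $[0.82,0.9]$. Its total mass is zero, so $Q_j+\mu\zeta$ is a probability distribution for every team member $j$ and every $\mu\in[-1,1]$.

The revenue $s(y)=\int p\mathbb 1_{y\ge p}\,\zeta(\mathrm dp)$ satisfies $|s(y)|\le s_0=0.0086$, and $s(y)=s_0$ for $y\ge0.9$. With the convention $\operatorname{sgn}0=1$, define $\hat\eta_t(x)$ as the product of $\operatorname{sgn}s(x_j)$ over team $t$.

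Expand $F$ as in (2) and fix a team $t$. The coefficient $D=D_t(\hat\eta_1,\dots,\hat\eta_{t-1})$ depends only on earlier teams. Number the members $1,\dots,10K_2$ and set

$$d_0=|D|,\qquad\mu_j=\min\{1,d_{j-1}/s_0\},\qquad d_j=d_{j-1}-\mu_j|s(x_j)|\ge0.$$

Give member $j$ the distribution

$$Q^F_j=Q_j+\Big(\mu_j\operatorname{sgn}D\prod_{l\ne j}\operatorname{sgn}s(x_l)\Big)\zeta,$$

where the product runs over the teammates of $j$. This distribution does not depend on $x_j$. Outside the teams, keep $Q_j$.

Relative to $Q$, the team's revenue rises by

$$\hat\eta_t\operatorname{sgn}D\sum_j\mu_j|s(x_j)|\ \ge\ \hat\eta_tD-d_{10K_2}.$$

Each high member $j$ reduces the remainder $d_{j-1}$ by $\min\{s_0,d_{j-1}\}$, and $K_2s_0\ge N$. Hence $d_{10K_2}=0$ unless the team is weak. For a weak team we have $d_{10K_2}\le N\le K_2/25$, which Lemma 2 covers. Summing over $t$ proves the claim. □

The key lemma achieves cancellation with deterministic prices. Its point is that $F$ and $\hat\omega$ are fixed before $G$ is chosen.

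**Lemma 4.** *For the profiles $x$ of $\mathcal A$ and the seeds $\eta$, there are seeds $\hat\omega(x,\eta)$ and a function $F(x,\eta)$, centered in $\eta$ and with $|F|\le N$, that have the following property. For every $\eta$ and every centered $G$ with $|G|\le M$, there is a deterministic price rule $p^{\eta,G}$ for $\mathcal A$ such that*

$$R(x,p^{\eta,G})\le F(x,\eta)-G(\hat\omega(x,\eta))+4\varepsilon\quad\text{for all }x.$$

*Proof.* Certain markets will act as *switches*. A switch of weight $w$ posts either $w$ or $2w$. Define $\tau_w(y)$ to be $0$ for $y<w$, $-1$ for $w\le y<2w$, and $1$ for $y\ge2w$. Compared with a fair coin between the two prices, posting $2w$ changes the revenue by $\frac w2\tau_w(y)$, and posting $w$ changes it by $-\frac w2\tau_w(y)$.

*Step 1 (Weights).* Let $L=\lceil100M\rceil$, so that $K_1=2(L+T)$. Set $\alpha_\ell=0.01$ for $\ell\le L$ and $\alpha_\ell=0.01\cdot2^{L-\ell}$ for $L<\ell\le L+T$. Given $u\in[0.41,0.45]$, define

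$$w_{2\ell-1}=u,\qquad w_{2\ell}=u+2\alpha_\ell.$$

For a target $D\in[-M,M]$, choose the signs $b_{2\ell}=-b_{2\ell-1}$ successively, taking $b_{2\ell}$ to be the sign of $D-\sum_{k\le2\ell-2}b_kw_k/2$. The $\ell$th pair adds $b_{2\ell}\alpha_\ell$ to the sum. It therefore turns a distance $d$ from the target into a distance of at most $\max\{d-\alpha_\ell,\alpha_\ell\}$. The distance is at most $0.01$ after $L$ pairs, and this bound halves with each later pair. Consequently,

$$\Big|D-\sum_{k\le K_1}\frac{b_kw_k}2\Big|\le2^{-T},\qquad\Big|D-\sum_{k\le k'}\frac{b_kw_k}2\Big|\le M+1\quad(0\le k'\le K_1).\tag{3}$$

*Step 2 (Selecting the switches).* Form $H$ blocks, each consisting of $T$ teams of order $K_1$, and let $Q$ be the rule of Lemma 2. A parameter $\theta$ specifies one block and a number $u\in[0.41,0.45]$.

Scan each team of that block in order, with a counter $k$ that starts at $1$. As long as $k\le K_1$, the current market $j$ becomes a switch with index $k$ and weight $w_k$. If $x_j\ge w_k$, the switch *fires* and the counter increases by one. Whether $j$ is a switch, and with which index, does not depend on $x_j$. High switches always fire, so a scanned team that is not weak has exactly $K_1$ firing switches.

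Now draw the block and $u$ uniformly and independently. Define the measure

$$\beta_j(x_{-j})=\mathbb E_\theta\big[\mathbb 1_{j\text{ is a switch}}\,\tfrac12(\delta_w+\delta_{2w})\big],$$

where $w$ is the weight of $j$. The offset $w-u$ has only $T+2$ possible values, all in $[0,0.02]$. For each fixed offset, the average of $\frac12(\delta_w+\delta_{2w})$ over $u$ has density at most $12.5$. Hence $\beta_j$ is supported on $[0.41,0.94]$ and has density at most $12.5(T+2)/H=1/2$. Thus $\beta_j\le Q_j$, and the mass $|\beta_j|$ is at most $1/H$.

Let $Q^\theta$ assign $\frac12(\delta_w+\delta_{2w})$ to a switch of weight $w$, and $(Q_j-\beta_j)/(1-|\beta_j|)$ to any other market $j$. Then $\mathbb E_\theta Q^\theta_j=Q_j$. Two rules $Q^\theta$ and $Q^{\theta'}$ differ in at most two blocks, that is, in at most $20K_1T$ regular markets. Therefore

$$|R(x,Q^\theta)-R(x,Q^{\theta'})|\le22K_1T.\tag{4}$$

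*Step 3 (Fixing all other prices).* Following Newman (1991), draw an independent copy $\theta_\eta$ of $\theta$ for each $\eta\in\Omega$. Let $\bar R(x)$ be the average of $R(x,Q^{\theta_\eta})$ over $\eta$. By Hoeffding's inequality, $\bar R(x)>R(x,Q)+\varepsilon$ has probability at most $\exp(-2n^2/\kappa^2)$. There are only $\exp(O(nT))$ profiles, so we can fix the $\theta_\eta$ such that $\bar R(x)\le R(x,Q)+\varepsilon$ for all $x$.

Temporarily let each switch in $Q^{\theta_\eta}$ post its weight, apply Lemma 1 to the resulting rules, and then restore the fair coins at the switches. We obtain rules $P^\eta$ that are deterministic outside the switches and satisfy $R(x,P^\eta)\le R(x,Q^{\theta_\eta})+E(x,\eta)+\varepsilon$. Define

$$F(x,\eta)=R(x,Q^{\theta_\eta})-\bar R(x)+E(x,\eta).$$

This function is centered in $\eta$, and $|F|\le N$ by (4). Lemma 2 gives

$$R(x,P^\eta)\le F(x,\eta)+3\varepsilon-\frac{K_1}{25}\,\#\{\text{weak teams}\}.\tag{5}$$

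Finally, let $\hat\omega_t(x,\eta)$ be the product of the signs $\tau_w(x_j)$ over the firing switches in team $t$ of the block selected by $\theta_\eta$. The empty product is $1$. Nothing defined so far depends on $G$.

*Step 4 (Setting the switches).* Expand $G$ as in (2). For team $t$ of the selected block, take the signs $b_k$ of Step 1 for the target $D=D_t(\hat\omega_1,\dots,\hat\omega_{t-1})$. This target depends only on earlier teams.

Consider a switch $j$ with index $k$. Repeat the scan of its team as if $j$ fired, and let $\pi_j$ be the product of the signs of the other switches that fire in this scan. Post $2w_k$ if $b_k\pi_j=1$, and post $w_k$ otherwise. This price does not depend on $x_j$. Together with the other prices of $P^\eta$, it defines $p^{\eta,G}$.

If $j$ does not fire, both prices earn nothing. If it fires, the repeated scan is the true one, so $\pi_j\tau_{w_k}(x_j)=\hat\omega_t$. The gain over the fair coin is then $\hat\omega_tb_kw_k/2$. A team with $k'$ firing switches thus gains $\hat\omega_t\sum_{k\le k'}b_kw_k/2$.

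By (3), this gain is at least $\hat\omega_tD-2^{-T}$ if the team is not weak, and at least $\hat\omega_tD-(M+1)$ in any case. We have $K_1/25\ge M+1$ and $T2^{-T}\le\varepsilon$. Subtracting the gains from (5) therefore proves the lemma. □

*Proof of Theorem 2.* Let $\hat\eta$, $\hat\omega$ and $F$ be as in Lemmas 3 and 4. For each profile $x_{\mathcal A}$, Lemma 3 provides a rule for $\mathcal B$ that cancels $F(x_{\mathcal A},\cdot)$. Apply Lemma 1 with this rule in the role of every $Q^\xi$. This yields deterministic rules $p^{x_{\mathcal A},\xi}$ for $\mathcal B$ and an error function $E^{x_{\mathcal A}}$. Given a full profile $x$, put

$$\eta=\hat\eta(x_{\mathcal B}),\qquad\omega=\hat\omega(x_{\mathcal A},\eta),\qquad G=E^{x_{\mathcal A}}(x_{\mathcal B},\cdot).$$

These objects depend only on the values in $\mathcal A\cup\mathcal B$, and $G$ is centered with $|G|\le M$. Construct $F'$, $\eta'$, $\omega'$ and $G'$ from $\mathcal A'\cup\mathcal B'$ in the same way.

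Price $\mathcal A$ by $p^{\eta,G'}$ and $\mathcal B$ by $p^{x_{\mathcal A},\omega'}$, and price $\mathcal A'$ and $\mathcal B'$ symmetrically. The rule used in each group is selected by values outside that group, so no price depends on its own market's value. The four excess regrets satisfy

$$\begin{aligned}
R_{\mathcal A}&\le F(x_{\mathcal A},\eta)-G'(\omega)+4\varepsilon,&\qquad R_{\mathcal B}&\le G(\omega')-F(x_{\mathcal A},\eta)+2\varepsilon,\\
R_{\mathcal A'}&\le F'(x_{\mathcal A'},\eta')-G(\omega')+4\varepsilon,&R_{\mathcal B'}&\le G'(\omega)-F'(x_{\mathcal A'},\eta')+2\varepsilon.
\end{aligned}$$

Their sum is at most $12\varepsilon$. Including the rounding of the values, the excess regret is at most $13n^22^{-T/2}\le C\exp(-cn^{1/5})$. Since $a_{\max}\ge1$ after rescaling, the theorem follows. □

## 4. Near-Optimality Results

We now turn the prices of Theorem 2 into reserve prices.

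**Theorem 3.** *(i) For every $\kappa\ge1$ there are $c,C>0$ such that every instance with $a_{\max}\le\kappa a_{\min}$ satisfies*

$$z^\star_{\rm d}-z^\star\le C(\Delta+1)\,a_{\max}\exp\Big(-c\Big(\frac J{\Delta+1}\Big)^{1/5}\Big).$$

*(ii) There is an absolute constant $C_0$ such that every instance satisfies $z^\star_{\rm d}-z^\star\le C_0(\Delta+1)a_{\max}$.*

*Both bounds are achieved by deterministic second price auctions whose reserves depend on the bids for other items.*

*Proof.* Partition the items into classes such that no two items in a class overlap. Let $x_j=\max\{a_j/3,\max_iv^i_j\}$. Apply Theorem 2 to each class, and sell item $j$ by a second price auction with the reserve $p_j(x_{-j})$.

A bidder who is not a contender for $j$ cannot affect $x_j$. Nor can he win $j$, since $p_j>a_j/3$. A contender for $j$ contends for no other item of its class, so he cannot affect the reserve of $j$. Every bidder therefore faces reserves independent of his report on all items that he can win. By additivity, (IC) and (IR) hold.

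Item $j$ is sold exactly when $x_j\ge p_j$, and it then earns at least $p_j$. Its regret is thus at most $r(x_j,p_j)$. Hence $z^\star_{\rm d}-z^\star$ is at most the sum of the bounds of Theorem 2 over the classes.

For (i), we use the theorem of Hajnal and Szemerédi (1970): a graph of maximum degree $\Delta$ has a proper coloring with $\Delta+1$ colors whose class sizes differ by at most one. Applied to the overlap graph, it gives classes with at least $J/(2(\Delta+1))$ items each.

For (ii), take any proper coloring with $\Delta+1$ colors. Split each color class according to the interval $(2^{-\ell-1}a_{\max},2^{-\ell}a_{\max}]$, $\ell\ge0$, that contains $a_j$. Theorem 2 with $\kappa=2$ bounds the total by $(\Delta+1)\sum_{\ell\ge0}C2^{-\ell}a_{\max}$. □

**Remark 1.** For ceilings in a fixed interval $[1,\kappa]$, the bound in (i) tends to zero whenever $\Delta=O(J/\log^6J)$. The bound in (ii) is tight up to the constant for every $\Delta$. Indeed, with symmetric bidders and $\Delta+1$ items of unit ceiling, Theorem 1 gives $z^\star_{\rm d}-z^\star=(1/2-1/e)(\Delta+1)$. □

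The difference never vanishes exactly. To show this, we use the worst-case distribution of Zhang (2022), a discrete version of which underlies the lower bound of Koçyiğit et al. (2024).

**Theorem 4.** *Every instance satisfies $z^\star_{\rm d}-z^\star\ge W\alpha^{J+1}$, where $\alpha=a_{\min}/(16W)$.*

*Proof.* Consider a feasible deterministic mechanism with worst-case regret $W/e+\rho$. Then $\rho\ge0$ by Theorem 1, and we may assume that $\rho<\alpha W$.

Assign each item $j$ to one bidder with $\overline v^i_j=a_j$. Let $\mathcal J^i$ be the set of items assigned to $i$, and let $W_i=\sum_{j\in\mathcal J^i}a_j$. Below, $i$ ranges over the at most $J$ bidders with $\mathcal J^i\neq\emptyset$. For $t_i\in[1/e,1]$, set $v^i_j=t_ia_j$ if $j\in\mathcal J^i$, and set all other values to zero. By (IR), the remaining bidders pay at most zero.

Let $A_i(t)=\sum_{j\in\mathcal J^i}a_jq^i_j\in[0,W_i]$ and $U_i(t)=t_iA_i(t)-m^i\ge0$. By (IC) and the envelope formula,

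$$m^i+U_i(1/e,t_{-i})=t_iA_i(t)-\int_{1/e}^{t_i}A_i(y,t_{-i})\,\mathrm dy.$$

The regret bound therefore implies that

$$Y(t)=\rho+\frac We-\sum_it_iW_i+\sum_i\Big(t_iA_i(t)-\int_{1/e}^{t_i}A_i(y,t_{-i})\,\mathrm dy\Big)\ \ge\ 0.$$

Draw the $t_i$ independently with $\mathbb P(t_i\ge y)=1/(ey)$ on $[1/e,1]$. Then $\mathbb E t_i=2/e$. Given $t_{-i}$, the $i$th bracket has mean $A_i(1,t_{-i})/e\le W_i/e$. Hence $\mathbb EY\le\rho$.

Consider the event that every $t_i$ lies in $[1/e+\alpha,1/e+2\alpha]$. The density of $t_i$ exceeds $1$ there, so the event has probability at least $\alpha^J$. On this event the revenue is at least $\alpha W-\rho>0$, so (IR) forces some $A_i$ to be positive. Because the mechanism is deterministic, this $A_i$ is at least $a_{\min}$. Thus $Y\ge a_{\min}/e-4\alpha W\ge\alpha W$ on the event, and $\rho\ge\mathbb EY\ge W\alpha^{J+1}$. □

**Corollary 1.** *Fix $\kappa$ and a bound on $\Delta$. For ceilings in $[1,\kappa]$ and any number of bidders,*

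$$\exp(-O(J\log J))\ \le\ z^\star_{\rm d}-z^\star\ \le\ \exp(-\Omega(J^{1/5}))\qquad\text{as }J\to\infty.$$

## 5. Separable Mechanisms

The constants in Theorem 3 are large, but linking the items already helps in very small markets.

**Example 1.** Let $\overline v^1=(18,6)$ and $\overline v^2=(6,18)$, so that $W/2=18$. Define $x_1,x_2\in[6,18]$ as in the proof of Theorem 3, and use the reserves

$$p_1=\begin{cases}8&\text{if }x_2\le14,\\12&\text{otherwise,}\end{cases}\qquad\qquad p_2=\begin{cases}x_1+1&\text{if }x_1<12,\\7&\text{otherwise.}\end{cases}$$

If $x_1\ge12$, the regret is at most $10+7$ or $6+11$. If $x_1<12$ and $x_2>14$, it is at most $x_1+(x_2-x_1-1)\le17$. In the remaining case, item 2 contributes at most $x_1+1$. The total is then at most $2x_1+1$ for $x_1<8$, and at most $2x_1-7$ for $8\le x_1<12$. The worst-case regret is therefore at most $17$. □

An improvement of this kind exists whenever the two bounds on $z^\star_{\rm d}$ in Theorem 1 differ.

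**Theorem 5 (Separation).** *For arbitrary upper bounds, the following are equivalent.*

*(a) Some separable deterministic mechanism is optimal among all deterministic mechanisms.*

*(b) $z^\star_{\rm d}=W/2$.*

*(c) Some bidder $i$ satisfies $\overline v^i_j=a_j$ for all $j\in\mathcal J$.*

If (c) fails, each bidder $i$ has an item $f(i)$ for which his upper bound is below the ceiling. We perturb the reserves $a_j/2$ on widely separated scales, so that at any profile only two items matter. One is the first item on which some bidder $i$ reaches his perturbed reserve, and the other is $f(i)$. We link these two items much as in Example 1. The complete proof is in the appendix.

## 6. Concluding Remarks

When items have comparable ceilings and overlap little, the seller's coin is worth almost nothing, provided that she links the reserves of different items. Among deterministic mechanisms, separate sales are optimal only when a single bidder attains every ceiling. We have not determined the exact decay rate in Corollary 1, and we made no effort to optimize the exponent $1/5$. It also remains open whether a vanishing loss can be achieved in polynomial time, and whether it suffices that each bidder contends for few items when $\Delta$ is large.

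## Appendix

*Proof of Theorem 5.* Theorem 1 shows that (c) implies (b) and that (b) implies (a). We prove that (a) implies (b) in Step 1, and that (b) implies (c) in Steps 2 to 4.

*Step 1 (Separable mechanisms).* Take a feasible separable deterministic mechanism, and replace $\hat m^i_j(v_j)$ by $\hat m^i_j(v_j)-\hat m^i_j(0,v^{-i}_j)$. No total payment decreases, because (IR) gives $m^i(0,v^{-i})\le0$.

Applying (IC) to deviations on one item shows that each single-item mechanism is incentive compatible. It is also individually rational, since bidding zero now costs nothing. By Theorem 1 with $J=1$, its worst-case regret is at least $a_j/2$. As $\mathcal V$ is a box, the total is at least $W/2$.

*Step 2 (Construction).* Suppose that (c) fails. For each $i$, choose $f(i)$ with $\overline v^i_{f(i)}<a_{f(i)}$, and let

$$g=\min\Big\{a_{\min},\ \min_i\big(a_{f(i)}-\overline v^i_{f(i)}\big)\Big\}>0.$$

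From now on, bids and prices for item $k$ are measured from $a_k/2$, and we write $u^i_k=v^i_k-a_k/2$. The *excess* of item $k$ is its regret minus $a_k/2$. It equals $\max_iu^i_k$ if the item is unsold. If the item is sold at the price $p$, it equals $\max_iu^i_k-p-a_k/2$, which is at most $-p$.

Order the pairs $(i,k)$ by bidder, putting $(i,f(i))$ first among the pairs of bidder $i$. Give the $\ell$th pair the scale $s^i_k=g\,25^{-\ell}$, and call it *active* if $u^i_k\ge-s^i_k$. If no pair is active, sell nothing.

Otherwise, let $(i^\star,j)$ be the first active pair, and call $i^\star$ the *leader*. Abbreviate $f=f(i^\star)$, $u_k=u^{i^\star}_k$, $s_k=s^{i^\star}_k$ and $s=s_j$. Bidders before the leader receive and pay nothing. Their bids are below $-25s$, and so is $u_f$ if $j\ne f$. Let $y_k=\max_{i>i^\star}u^i_k$ be the highest *later* bid, with $y_k=-\infty$ if $i^\star=I$. All ties are broken by fixed rules.

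For $k\ne f$, let $S_k\subseteq\{k,f\}$ maximize $\sum_{l\in S}y_l$ minus a cost of $0$, $4s_k$ or $7s_k$ for $|S|=0,1,2$, respectively. The leader buys each item $k$ with $u_k\ge P_k$ at the price $P_k$, where

$$P_f=\begin{cases}-s_f&\text{if }y_f\le5s_f,\\y_f&\text{otherwise,}\end{cases}\qquad P_k=\begin{cases}-s_k&\text{if }S_k=\emptyset,\\3s_k&\text{if }S_k=\{f\},\\\max\{y_k,5s_k\}&\text{if }k\in S_k\end{cases}\quad(k\ne f).$$

For every item $k$,

$$-s_k\le P_k\le\max\{y_k,5s_k\},\qquad\text{and}\qquad P_k=y_k\ \text{ if }y_k>5s_k.\tag{6}$$

By default, the later bidders compete for item $k$ in a second price auction whose reserve must be strictly exceeded. The reserve is $\max\{u_k,5s_k\}$ if $(i^\star,k)$ is active, and $0$ otherwise. We depart from the default according to the following cases.

- *Case 1: $j=f$.* There is no departure.
- *Case 2: $j\ne f$ and $u_j<5s$.* Items $j$ and $f$ are offered to the later bidders in the Vickrey–Clarke–Groves auction with the costs that define $S_j$. The items in $S_j$ go to their highest later bidders. Under Clarke payments, each bidder pays at least the cost saved by withdrawing his items. The payments thus total at least $4s$ if $|S_j|=1$, and at least $6s$ if $|S_j|=2$.
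- *Case 3: $j\ne f$ and $u_j\ge5s$.* The reserve for item $f$ is lowered to $-2s$.

*Step 3 (Feasibility).* By (6), the leader buys only items on which he is active. If a later bidder wins such an item $k$ in a default auction, then $P_k=y_k>u_k$. If a later bidder wins $j$ in Case 2, then $P_j\ge5s>u_j$. No item is therefore sold twice.

Fix a bidder and the reports of the others. If an earlier bidder has an active pair, then our bidder cannot affect the leader, the case or the reserves. He faces second price auctions and possibly a Vickrey–Clarke–Groves auction, on disjoint sets of items.

If no earlier bidder has an active pair, he faces the prices $P_k$ that apply to him as leader, and these depend only on later bids. This description also covers the reports that leave all his pairs inactive, since by (6) he buys nothing at such reports. In both situations (IC) and (IR) hold.

*Step 4 (Regret).* Consider an item $k\notin\{j,f\}$. If $(i^\star,k)$ is inactive, its excess is at most $0$. If the pair is active and the item is sold, the excess is at most $s_k$.

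If the pair is active and the item is unsold, then $y_k\le\max\{u_k,5s_k\}$ and $u_k<\max\{y_k,5s_k\}$. These inequalities force $u_k,y_k\le5s_k$, so the excess is at most $5s_k$. All active pairs other than $(i^\star,j)$ come after it in the order. The items outside $\{j,f\}$ thus have total excess at most $5s/24$.

We claim that the items in $\{j,f\}$ have total excess at most $-s$.

*Case 1.* If a later bidder wins $f$, he pays at least $5s$. Otherwise $y_f\le\max\{u_f,5s\}$, so $P_f\le u_f$ and the leader buys. Since $u_f\le a_f/2-g$, the excess is at most $\max\{s-g,\,6s-a_f/2\}\le-s$.

*Case 2.* There are four possibilities.

- If $S_j=\emptyset$, then $y_j,y_f\le4s$ and the leader buys $j$ at $-s$. The excess is at most $(6s-a_j/2)+4s\le-s$.
- If $S_j=\{j\}$, then $y_f\le3s$, and the excess is at most $-4s+3s$.
- If $S_j=\{f\}$, then $y_j\le3s=P_j$. Item $j$ is either sold at $3s$ or unsold with all bids at most $3s$. The excess is again at most $-4s+3s$.
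- If $S_j=\{j,f\}$, the excess is at most $-6s$.

*Case 3.* Item $j$ is always sold. Either a later bidder pays at least $5s$, or $y_j\le u_j$ and (6) gives $P_j\le u_j$.

- If $S_j\ne\emptyset$, item $j$ sells for at least $3s$, and item $f$ has excess at most $2s$.
- If $S_j=\emptyset$, item $j$ has excess at most $s$, and $y_f\le4s$. Item $f$ is either unsold, with excess at most $-2s$, or sold, with excess at most $6s-a_f/2\le-2s$.

This proves the claim, so the total excess is at most $-s/2$ whenever there is a leader. Without a leader, every item has excess below $-g\,25^{-IJ}$. We conclude that $z^\star_{\rm d}\le W/2-\frac g2\,25^{-IJ}<W/2$. □
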